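\documentclass[11pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Theorem 1}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Mix}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{A one-table proof that design-based causal inference fails under arbitrary interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
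When the response of each unit may depend on the treatment of all the others, a large experiment need not be an accurate one. Basse and Airoldi made this precise: under complete or Bernoulli randomization, every estimator of a global effect ranging over $[0,M]$ has mean squared error at least $M^2/8$ for some table of potential outcomes. In this paper, we prove their theorem with one table and one application of Jensen's inequality. The original proof makes a separate calculation for each design and, as written, covers only estimators that ignore the assignment vector. Recent minimax arguments avoid both limitations by putting a prior on two tables and bounding a Bayes risk. Our proof avoids them with no second table and no prior, and it yields the nonexistence of unbiased estimators along the way. We also show that the bound it gives is sharp under both designs for every sample size $N\geq 2$, and that the original statement is false for $N=1$.
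\end{abstract}

\tableofcontents

\section{Introduction}

Units in an experiment interfere when treating one of them can change the response of another. Product adoption spreads between friends \citep{aral2012}, a vaccine protects people who did not receive it \citep{hudgens2008}, and a reminder to vote reaches the whole household \citep{sinclair2012}. Analyses of such experiments nearly always restrict who can affect whom. The main theorem of \citet{basse2017} explains why: without a restriction, no sample size brings the worst-case error of an estimator below a fixed constant. Our aim is to prove that theorem with as little apparatus as possible.

\subsection{Background and set-up}

An experiment on $N$ units draws an assignment $\Z\in\{A,B\}^N$ from a known distribution, called the design. To each assignment $\z$ corresponds a vector $\Y(\z)\in\mathbb{R}^N$ of potential outcomes. We think of these vectors as the $2^N$ columns of a \textit{table}, of which the experimenter sees only the column $\Y(\Z)$. In design-based inference the table is fixed and $\Z$ alone is random. Interference is \textit{arbitrary} if no relation between the columns is assumed.

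The need for some such relation was discussed by \citet{manski2013} and by \citet{aronow2017}. \citet{basse2017} proved that without one, unbiased estimation is impossible under complete randomization (their Theorem~1), and that accepting bias does not help (their Theorem~2, the bound $M^2/8$).\footnote{Theorem numbers, and our comments on the proofs, refer to the arXiv version of May 2017.} General minimax theories have since been built on the two-point method associated with \citet{lecam1973}. \citet{kandiros2026} apply that method to mixtures of tables. \citet[Theorem~4.1.2]{karwa2026} start from an equal-weight prior on two tables that differ only in outcomes which may all go unobserved. They treat linear estimands, but their two-table argument adapts at once to the bound $M^2/8$. It is the simplest earlier route we know that covers all estimators, and we use it as our benchmark.

\subsection{Contributions}

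We make three points. First, we prove the theorem of Basse and Airoldi directly, for all designs and estimators at once, and obtain their theorem on unbiasedness from the same lines (Section~\ref{sec:main}). The whole proof is one paragraph, in Appendix~\ref{app:main}. Second, we show that it loses nothing in the constant, and that the case $N=1$ must be removed from the original statement (Section~\ref{sec:sharp}). Finally, we compare it with the earlier proofs, and exhibit estimands for which it is exact while no fixed pair of tables is (Section~\ref{sec:discussion}).

The ingredients are not ours. Choosing the estimand after fixing the rest of the table is the idea of \citet{basse2017}, and \citet[Section~4]{browncohen2021} uses a related adversary for estimating means from worst-case data. Replacing a randomized estimator by its mean under convex loss goes back to \citet{hodges1950}. What we add is their combination: on the assignments that say nothing about the estimand, the design merely randomizes the estimator, so the adversary has a single number to beat.

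\section{Arbitrary interference}
\label{sec:main}

\subsection{Setup}

We work in the model of \citet{basse2017}, with a fixed $M>0$.

\begin{assumption}[bounded outcomes]\label{as:bounded}
$0<Y_i(\z)<M$ for every unit $i$ and every assignment $\z$.
\end{assumption}

Write $\A$ and $\B$ for the assignments that give all units treatment $A$, and all units treatment $B$. An estimand is a quantity $\theta=g(\Y(\A),\Y(\B))$, where $g$ is a real function on $(0,M)^N\times(0,M)^N$. We say that $g$ is \textit{onto} $[0,M]$ if it takes every value in that interval. An estimator $\hat\theta$ is any real function of the data $(\Z,\Y(\Z))$, and $\MSE(\hat\theta,\theta)=\E[(\hat\theta-\theta)^2]$. Expectations are over the design, so they are finite sums.

\begin{definition}
An assignment is mixed if it is neither $\A$ nor $\B$. We denote the set of mixed assignments by $\Mix$, and put $\rho=\Prob(\Z\in\Mix)$.
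\end{definition}

The Completely Randomized Design (CRD) gives treatment $A$ to a uniformly chosen set of $N_A$ units, where $0<N_A<N$. It has $\rho=1$. The Bernoulli Design (BD) is uniform on $\{A,B\}^N$. It has $\rho=1-2^{1-N}$, which is at least $1/2$ when $N\geq2$.

\subsection{Bias and mean squared error}

The mixed columns of the table determine the mean of the estimator on mixed assignments. The other two columns determine the estimand. Nothing ties these two numbers together, so the second can be placed far from the first.

\begin{theorem}\label{th:main}
Suppose that $g$ takes two values a distance $\Delta$ apart, and that $\rho>0$. For every estimator $\hat\theta$, there is a table satisfying Assumption~\ref{as:bounded} for which
\begin{equation}\label{eq:main}
\bigl|\E[\hat\theta\mid\Z\in\Mix]-\theta\bigr|\geq\frac{\Delta}{2}
\qquad\text{and}\qquad
\MSE(\hat\theta,\theta)\geq\frac{\rho\Delta^2}{4}.
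\end{equation}
In particular, if $g$ is onto $[0,M]$, $N\geq2$, and the design is the CRD or the BD, then some such table has
\begin{equation*}
\MSE(\hat\theta,\theta)\geq\frac{M^2}{8}.
\end{equation*}
\end{theorem}

The last assertion is Theorem~2 of \citet{basse2017}. The first inequality in \eqref{eq:main} contains their Theorem~1. Indeed, if the design never selects $\A$ or $\B$, the conditioning has no effect and the left side is the absolute bias. A nonconstant estimand then has no unbiased estimator.

\begin{example}
The average total treatment effect $\theta=\overline{Y}(\A)-\overline{Y}(\B)$ has range $(-M,M)$. Since the bounds in Assumption~\ref{as:bounded} are strict, it just fails to be onto $[0,M]$. Theorem~\ref{th:main} nevertheless applies, with any $\Delta<2M$. The supremum of the MSE over tables is therefore at least $\rho M^2$ for every estimator, while for $\hat\theta=0$ it is $M^2$. Under the CRD, using the data gains nothing in the worst case.
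\end{example}

\begin{remark}\label{rem:median}
A large MSE does not by itself exclude convergence in probability. The same proof, with a median in place of the mean, gives a table for which $\Prob(|\hat\theta-\theta|\geq\Delta/2)\geq\rho/2$. Choose such a table for each $N$. It follows that under the CRD or the BD, no estimator of an estimand onto $[0,M]$ is consistent along all sequences of tables.
\end{remark}

\section{Caution with the constant and the sample size}
\label{sec:sharp}

Theorem~\ref{th:main} counts no error at the assignments $\A$ and $\B$, which might seem wasteful. Its last assertion also requires $N\geq2$, whereas the original is stated for all sample sizes. One estimand settles both points. Let $\varphi(y)=\min\{M,\max\{0,3y-M\}\}$, which maps $(0,M)$ onto $[0,M]$, and let
\begin{equation}\label{eq:extremal}
\theta=\frac{\varphi(Y_1(\A))+\varphi(Y_1(\B))}{2}.
\end{equation}

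\begin{proposition}\label{prop:sharp}
The estimand \eqref{eq:extremal} is onto $[0,M]$. Moreover:
\begin{itemize}
\item[(i)] under any design with $\rho\geq1/2$, it has an estimator with $\MSE\leq\rho M^2/4$ for every table;
\item[(ii)] under the BD with $N=1$, it has an estimator with $\MSE\leq M^2/16$ for every table.
\end{itemize}
\end{proposition}

By part (i) and Theorem~\ref{th:main}, the best bound valid for all estimands onto $[0,M]$ is $M^2/4$ under the CRD, and $(1-2^{1-N})M^2/4$ under the BD with $N\geq2$. The constant $1/8$ is thus exact for the BD on two units.

By part (ii), the bound $M^2/8$ is false for the BD on one unit. The original proof uses $N\geq2$ tacitly in its last line, and the CRD requires two units by definition. Theorem~\ref{th:main} therefore covers every sample size at which the original statement is true.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with earlier proofs}

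\citet{basse2017} make all the mixed columns equal, and take the estimator to have a single value on $\Mix$. They put the estimand far from this value, and then expand the MSE once for each design. The first step is valid for functions of $\Y(\Z)$ alone, but it can fail for estimators that use $\Z$. For instance, when all observed outcomes equal $M/2$, the usual Horvitz--Thompson estimator under the BD equals $M(N_A-N_B)/N$, where $N_A$ and $N_B$ are the realized group sizes. This is not constant on $\Mix$ once $N\geq3$. Our proof does not need the estimator to be constant, since it uses only its mean.

The two-table argument of \citet{karwa2026}, reduced to what is needed here, runs as follows. Build two tables with the same mixed columns, whose estimands $x$ and $x'$ are $\Delta$ apart. Give each probability $1/2$, and bound the larger MSE from below by the Bayes risk. Discard the assignments outside $\Mix$. Exchange the averages over tables and assignments, and note that at each mixed assignment the two tables give the same estimate $t$. Finally, minimize $\{(t-x)^2+(t-x')^2\}/2$ over $t$. The result is again $\rho\Delta^2/4$, so we claim no novelty for that bound.

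Both that argument and ours use the convexity of the square once. The two-table argument applies it to a distribution on tables, introduced for the purpose. We apply it to the design, which is already there. This removes the second table, the prior and the exchange of averages (Table~\ref{tab:compare}). The benchmark is itself short, so the saving in length is small. The simplification is that there is less to construct, and that the unfavorable table is identified from one number.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & original proof & two-table argument & this paper\\
\hline
covers estimators that use $\Z$ & no & yes & yes\\
one calculation for all designs & no & yes & yes\\
tables whose risk is evaluated & 1 & 2 & 1\\
distributions involved & design & design and prior & design\\
\hline
\end{tabular}
\caption{Three proofs of the bound $M^2/8$.}
\label{tab:compare}
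\end{table}

\subsection{Vector-valued estimands}

The two arguments also differ in what they can prove. A pair of tables fixed in advance detects at most half the diameter of the range of $g$. Choosing the estimand after seeing the mean of the estimator detects the radius. These agree on the real line, but not in higher dimensions. Let $g$ have bounded range $\Theta\subset\mathbb{R}^d$, let $\MSE(\hat\theta,\theta)=\E\|\hat\theta-\theta\|^2$ with the Euclidean norm, and put
\begin{equation*}
r=\inf_{c\in\mathbb{R}^d}\ \sup_{x\in\Theta}\|x-c\|.
\end{equation*}
This is the Chebyshev radius of $\Theta$. It plays the part of the radius of information in the worst-case theory of \citet{traub1988}.

\begin{proposition}\label{prop:vector}
Under any design with $\rho>0$,
\begin{equation*}
\rho r^2\leq\inf_{\hat\theta}\ \sup_{\Y}\ \MSE(\hat\theta,\theta)\leq r^2,
\end{equation*}
where the supremum is over tables satisfying Assumption~\ref{as:bounded}. Under the CRD the two bounds coincide.
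\end{proposition}

\begin{example}\label{ex:histogram}
Divide $(0,M)$ into $d\geq3$ nonempty intervals, and let $\theta$ list the fractions of units whose outcome $Y_i(\A)$ falls in each. Under the CRD, Proposition~\ref{prop:vector} gives the exact minimax risk $1-1/d$. No pair of tables chosen before the estimator can certify a risk above $1/2$.
\end{example}

\appendix
\section{Technical appendix}

\subsection{Proof of the theorem}
\label{app:main}

\begin{restated}
Suppose that $g$ takes two values a distance $\Delta$ apart, and that $\rho=\Prob(\Z\in\Mix)>0$, where $\Mix$ is the set of assignments other than $\A$ and $\B$. For every estimator $\hat\theta$, there is a table satisfying Assumption~\ref{as:bounded} for which $|\E[\hat\theta\mid\Z\in\Mix]-\theta|\geq\Delta/2$ and $\MSE(\hat\theta,\theta)\geq\rho\Delta^2/4$. In particular, if $g$ is onto $[0,M]$, $N\geq2$, and the design is the CRD or the BD, then some such table has $\MSE(\hat\theta,\theta)\geq M^2/8$.
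\end{restated}

\begin{proof}
Set $Y_i(\z)=M/2$ for all $i$ and all $\z\in\Mix$. This determines $m=\E[\hat\theta\mid\Z\in\Mix]$, whatever $\Y(\A)$ and $\Y(\B)$ may be. One of the two values of $g$ is at least $\Delta/2$ away from $m$; choose $\Y(\A)$ and $\Y(\B)$ so that $\theta$ is that value. By Jensen's inequality,
\begin{equation}\label{eq:chain}
\MSE(\hat\theta,\theta)\;\geq\;\rho\,\E\bigl[(\hat\theta-\theta)^2\mid\Z\in\Mix\bigr]\;\geq\;\rho\,(m-\theta)^2\;\geq\;\frac{\rho\Delta^2}{4}.
\end{equation}
For the last assertion, take $\Delta=M$ and note that $\rho$ is $1$ or $1-2^{1-N}$, hence at least $1/2$.
\end{proof}

\subsection{Derivation for Remark~\ref{rem:median}}

Fill in the mixed columns as above, and let $m$ be a median of $\hat\theta$ given $\Z\in\Mix$. Choose $\Y(\A)$ and $\Y(\B)$ so that $|\theta-m|\geq\Delta/2$. If $\theta>m$, then $|\hat\theta-\theta|\geq\Delta/2$ on the event $\{\hat\theta\leq m\}$. If $\theta<m$, the same holds on $\{\hat\theta\geq m\}$. Each event has probability at least $1/2$ given $\Z\in\Mix$, and so has probability at least $\rho/2$.

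\subsection{Derivations for Section~\ref{sec:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Taking $Y_1(\A)=Y_1(\B)$ shows that the estimand is onto $[0,M]$. For a general table, put $a=\varphi(Y_1(\A))-M/2$ and $b=\varphi(Y_1(\B))-M/2$. Then $|a|,|b|\leq M/2$ and $\theta=(M+a+b)/2$.

(i) Let $\hat\theta=M/2$ if $\Z\in\Mix$, and $\hat\theta=\varphi(Y_1(\Z))$ otherwise. The error is $-(a+b)/2$ in the first case and $\pm(a-b)/2$ in the second. Since $1-\rho\leq\rho$,
\begin{equation*}
\MSE(\hat\theta,\theta)=\rho\,\frac{(a+b)^2}{4}+(1-\rho)\,\frac{(a-b)^2}{4}\leq\rho\,\frac{a^2+b^2}{2}\leq\frac{\rho M^2}{4}.
\end{equation*}

(ii) When $N=1$, the only assignments are $\A$ and $\B$. Let $\hat\theta=M/4+\varphi(Y_1(\Z))/2$. The error is $-b/2$ at $\A$ and $-a/2$ at $\B$, so $\MSE(\hat\theta,\theta)=(a^2+b^2)/8\leq M^2/16$.
\end{proof}

\subsection{Derivations for Section~\ref{sec:discussion}}

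\begin{proof}[Proof of Proposition~\ref{prop:vector}]
Fill in the mixed columns and define $m\in\mathbb{R}^d$ as in Appendix~\ref{app:main}. The first two inequalities of \eqref{eq:chain} hold for the squared norm, so $\MSE(\hat\theta,\theta)\geq\rho\|m-\theta\|^2$ for every choice of $\Y(\A)$ and $\Y(\B)$. The supremum of the right side over these choices is at least $\rho r^2$. For the upper bound, the constant estimator $c$ has worst-case MSE equal to $\sup_{x\in\Theta}\|x-c\|^2$, and the infimum over $c$ is $r^2$.
\end{proof}

\paragraph{Example~\ref{ex:histogram}.}
The range $\Theta$ lies in the probability simplex and contains its vertices $e_1,\dots,e_d$. Let $u=(1/d,\dots,1/d)$. For $x\in\Theta$ and $c\in\mathbb{R}^d$,
\begin{equation*}
\|x-u\|^2=\|x\|^2-\frac1d\leq1-\frac1d
\qquad\text{and}\qquad
\frac1d\sum_{k=1}^d\|e_k-c\|^2=1-\frac1d+\|c-u\|^2.
\end{equation*}
The first relation gives $r^2\leq1-1/d$, and the second gives $r^2\geq1-1/d$. Any two points of the simplex are at most $\sqrt2$ apart. Given two tables, the constant estimator at the midpoint of their estimands therefore has MSE at most $1/2$ on both.

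\end{document}
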